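# On the number of parameters of a well-conditioned penalty function

Claude

*Autonomous unpublished manuscript*

Morrison's method adjusts one parameter where the augmented Lagrangean method adjusts one for each of the $m$ active constraints. This paper determines the price of that economy. We consider $C^1$ penalty functions with $k$ parameters which use the objective only through its value, with non-zero weight. The penalty function and the constraints are assumed definable in an o-minimal structure, and the active gradients independent. For $1\le k<m$ and almost every affine perturbation of a $C^2$ objective on $R^n$, we prove that, along stationary points approaching a solution, the number of unbounded eigenvalues of the normalized Hessian differs from $m$ by less than $k$. This is sharp. For $2\le m<n$, the least number of parameters which permits a bounded condition number near a nondegenerate minimum, for a set of perturbations of positive measure, is $\min\{m,\,n-m+1\}$.

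## 1. Introduction

Penalty methods differ in the number of parameters that have to be adjusted between one unconstrained minimization and the next. Consider

**Problem 1.** Minimize $F(x)$, $x\in R^n$, subject to equality or inequality constraints, $m$ of which are active at the solution $\bar x$.

The method of Hestenes and Powell (1969, [10], [18]) adjusts a multiplier for each constraint. The method of Morrison (1968, [16]) adjusts only a lower bound $M$ for the optimal value. Grzegórski extended it in 1978 [9] to the function

$$I(x)=p\,(F(x)-M)_+^r+G(x), \tag{1}$$

where $G\ge0$ is any functional vanishing exactly on the feasible set. He pointed to the single variable parameter as an advantage for large $m$, and studied how $p$ and $r$ affect the outer iteration.

The difficulty of the inner problems is another matter. Lootsma in 1969 [13] and Murray in 1971 [17] showed that the Hessians of the classical penalty and barrier functions have $m$ unbounded eigenvalues. Wright [19] refined this for the logarithmic barrier; see also the survey [8], which explains why Newton's method can tolerate it. The augmented Lagrangean is free of this defect. So is Fletcher's function ([7], [6]), but it contains $\nabla F$. Bertsekas [1] showed that an exact penalty of the additive type must in general be nondifferentiable, and Dolgopolik [2] treats the exactness of parametric penalties.

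These works leave open the question raised by (1). Can a better choice of $G$, or a second and third variable parameter, remove the ill-conditioning? More generally, how many parameters does a well-conditioned penalty function need? We know of no earlier lower bound on this number.

We treat all functions $\Phi_\theta(F(x),x)$ with $k$ parameters $\theta$, subject to the smoothness and definability assumptions of Section 2. The dependence on $x$ is otherwise arbitrary, and so is the rule for choosing $\theta$. For $1\le k<m$ and almost all affine perturbations of $F$ we prove the following.

- The number of unbounded eigenvalues lies between $m-k+1$ and $m+k-1$ (Theorems 1 and 3).
- For $k=1$, the remaining $n-m$ eigenvalues converge to those of the reduced Hessian of the Lagrangean (Theorem 2). The Lootsma–Murray picture is therefore common to all one-parameter functions of the class.
- If also $k\le n-m$, the condition number at distance $\delta$ from the solution is at least $c/\delta$ (Theorem 3).

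Theorem 4 shows that the bounds on the number of eigenvalues and of parameters are attained. In the last section we return to (1).

The proof is a dimension count, in the spirit of the Sard theorem for asymptotic critical values of Kurdyka, Orro and Simon [11]. Genericity is understood much as in Drusvyatskiy, Ioffe and Lewis [5]. Lemma 1 is a standard kind of statement from stratification theory (compare Loi [12]), and the constructions in Theorem 4 combine classical methods.

## 2. Penalty function with $k$ parameters

We fix an o-minimal structure on the real field; "definable" refers to it ([3], [4]). Restricted analytic functions and fixed real powers generate such a structure, which is polynomially bounded. It remains o-minimal when $\exp$ is added. Thus the usual penalty functions, with analytic constraints restricted to a small ball, are covered.

We use $C^1$ cell decomposition, definable choice, the existence of one-sided limits, and the following facts.

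**(T1)** Definable maps do not raise dimension, and closure preserves it. For $A\ne\emptyset$ we have $\dim(\bar A\setminus A)<\dim A$. If all fibres of a definable map onto $A$ have dimension $j$, its domain has dimension $\dim A+j$ ([3], Ch. 4).

**(T2)** If $Z\subset A\times Y$ is definable and its fibres over $A$ are closed in $Y$, then $A$ splits into finitely many definable sets $A_j$ such that $Z\cap(A_j\times Y)$ is closed in $A_j\times Y$ ([3], Ch. 6; this also follows from the trivialization theorem of Ch. 9).

**(T3)** If the structure is not polynomially bounded, then $\exp$ is definable [14]. If it is polynomially bounded and $f>0$ is definable on $U\times(0,t_0)$, then $U$ splits into finitely many definable sets, on each of which $f(a,t)/t^\beta$ has a finite positive limit as $t\to0$, for one definable power $t^\beta$ [15].

Let $X\subset R^n$ be open and definable, and let $S\subset X$ be a definable $C^2$ submanifold of codimension $m$. Locally $S=\{g=0\}$, where $g=(g_1,\dots,g_m)$ is definable, $C^2$ and has independent gradients. In Problem 1 these are the active constraints.

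**Problem 2.** Minimize $F$ on $S$, where $F\in C^2(X)$ need not be definable.

A *penalty function with $k$ parameters* is a family

$$I_\theta(x)=\Phi_\theta(F(x),x),\qquad \theta\in\Theta, \tag{2}$$

such that

**(A1)** $\Phi_\theta(u,x)\in(-\infty,+\infty]$ is definable on $\Theta\times R\times X$, and $\dim\Theta\le k$;

**(A2)** each $\Phi_\theta$ is continuous, and is $C^1$ on the open set where it is finite.

Barrier functions are included. The function $\Phi$ may contain inactive constraints, derivatives of the constraints, or the projection onto the feasible set, provided (A1) and (A2) hold.

A stationary point $x$ of $I_\theta$ is *regular* if $\Phi_\theta$ is finite and $C^2$ near $(F(x),x)$ and $\partial_u\Phi_\theta\neq0$ there. The last condition says that the objective has non-zero weight. At such a point the *normalized Hessian* is

$$H=\nabla^2I_\theta(x)\,/\,\partial_u\Phi_\theta(F(x),x). \tag{3}$$

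It has the same condition number as $\nabla^2I_\theta(x)$.

An *admissible sequence* for $\bar x$ consists of arbitrary $\theta_i\in\Theta$ and regular stationary points $x_i$ of $I_{\theta_i}$ with $x_i\to\bar x$. We write $H_i$ for the matrices (3) and $\delta_i=|x_i-\bar x|$.

The moduli of the eigenvalues of a symmetric matrix are denoted $\sigma_1\ge\dots\ge\sigma_n$, with $\sigma_j=0$ for $j>n$. For $0<\delta<1$ put

$$\gamma(\delta)=\begin{cases}1/\delta&\text{if the structure is polynomially bounded,}\\ 1/(\delta\log^2\delta)&\text{otherwise.}\end{cases} \tag{4}$$

A point $\bar x\in S$ is critical for Problem 2 when $(\bar x,F(\bar x),\nabla F(\bar x))$ belongs to

$$\mathcal N=\{a=(y,D,\xi):\ y\in S,\ D\in R,\ \xi\perp T_yS\}.$$

This is a definable $C^1$ manifold of dimension $n+1$. Writing $\xi=-g'(y)^T\lambda$, the tangent space to the manifold of pairs $(y,\xi)$ is the $n$-dimensional space

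$$T_a=\Big\{\Big(v,\ -\sum_j\lambda_j\nabla^2g_j(y)v+\nu\Big):\ v\in T_yS,\ \nu\perp T_yS\Big\}. \tag{5}$$

Only the level surfaces of $\Phi$ will matter. We label them by $b=(\theta,\ell)\in\mathcal B=\Theta\times R$. Let $\mathcal L$ be the set of pairs $(b,z)$, $z=(x,u,\eta)$, such that

$$\Phi_\theta(u,x)=\ell,\qquad \partial_u\Phi_\theta(u,x)\ne0,\qquad \eta=-\nabla_x\Phi_\theta(u,x)/\partial_u\Phi_\theta(u,x). \tag{6}$$

Let $\mathcal L^2\subset\mathcal L$ be the part where $\Phi_\theta$ is $C^2$ near $(u,x)$. There the level surface is locally a $C^2$ graph $u=w(x)$ with $\nabla w=\eta$. We put $W=\nabla^2w(x)$, a definable function on $\mathcal L^2$.

At a regular stationary point, $b=(\theta,I_\theta(x))$ and $z=(x,F(x),\nabla F(x))$ give a pair in $\mathcal L^2$. The functions $F$ and $w$ then have the same value and gradient at $x$. Differentiating $\Phi_\theta(F(\cdot),\cdot)$ and the constant $\Phi_\theta(w(\cdot),\cdot)$ twice and subtracting, we obtain

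$$H=\nabla^2F(x)-W. \tag{7}$$

For the rest of this section assume $1\le k<m$. Let $E_0$ be the set of $a\in\mathcal N$ such that $(b,a)\in\mathcal L$ for some $b$. By (6), such a point $a$ is determined by $(\theta,D,y)\in\Theta\times R\times S$. Hence

$$\dim E_0\le k+1+(n-m)\le n. \tag{8}$$

Below, $U$ is an open ball in $R^{n+1}$. *Shrinking* means passing to a smaller ball $U$ and a smaller $t_0>0$.

**LEMMA 1.** Let $f(a,t)$ be definable on $U\times(0,t_0)$. After shrinking, the following hold.

(a) $f$ is $C^1$, and it is constant if it takes finitely many values.

(b) If $f(a,t)$ has a finite limit $f_0(a)$ as $t\to0$ for each $a$, then $f_0$ is $C^1$ and $\nabla_af(a,t)\to\nabla f_0(a)$ for each $a$.

(c) If $f>0$ and $f_0=0$, then $|\nabla_af|=O(1/\gamma(f))$ as $t\to0$ for each $a$.

*Proof.* (a) Take a $C^1$ cell decomposition adapted to $f$ and to $U\times(0,t_0)$. Over an open cell of the base, the lowest cell has the form $\{0<t<\varphi(a)\}$ with $\varphi>0$ continuous. It contains a smaller set $U\times(0,t_0)$.

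(b) After shrinking, $f$ and $f_0$ are $C^1$, and by subtraction we may assume $f_0=0$. Fix $j$ and let $L(a)=\lim_{t\to0}\partial f/\partial a_j\in[-\infty,\infty]$. After shrinking, $L$ has constant sign.

Suppose that $L>0$. After shrinking, $\min\{L,1\}$ is continuous and exceeds a constant $\beta>0$. Applying (a) to the indicator of $\{\partial f/\partial a_j>\beta\}$, we may assume $\partial f/\partial a_j>\beta$ on all of $U\times(0,t_0)$. Then $f(a+se_j,t)-f(a,t)\ge\beta s$ for a fixed small $s>0$ and all $t$, contrary to $f_0=0$. The case $L<0$ is symmetric, so $L=0$.

(c) In the polynomially bounded case, (T3) gives $f=t^\beta\tilde f$, where $\tilde f$ has a finite positive limit. By (b), $\nabla_af=O(t^\beta)=O(f)$. Otherwise, shrink so that $f<1$ and apply (b) to $-1/\log f$, whose gradient is $\gamma(f)\nabla_af$. Q.E.D.

Let $U$ now be an open piece of $\mathcal N$ disjoint from $E_0$, identified with a ball by a definable $C^1$ chart. An *approximating family* is a definable map

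$$U\times(0,t_0)\ni(a,t)\mapsto(b(a,t),z(a,t))\in\mathcal L^2$$

such that $z(a,t)\to a=(y,D,\xi)$ as $t\to0$ and $\delta(a,t)=|x(a,t)-y|>0$.

The label $b$ has up to $k+1$ degrees of freedom. The next lemma shows that one of them is spent on making the error tend to zero.

**LEMMA 2.** After shrinking, and after a definable increasing change of the variable $t$ which may depend on $a$ and preserves the limit $t\to0$, the map $b$ is $C^1$ and $\partial b/\partial a$ has constant rank at most $k$.

*Proof.* Applying $s\mapsto s/\sqrt{1+s^2}$ to each coordinate of the label, we may regard $\mathcal B$ as bounded. Then $b_0(a)=\lim_{t\to0}b(a,t)$ exists.

Let $\mathcal C$ be the set of labels $(\theta,\ell)$ for which $\ell$ is a critical value of $\Phi_\theta$. The critical set of $\Phi_\theta$ is a finite union of connected $C^1$ cells, and $\Phi_\theta$ is constant on each. Hence $\dim\mathcal C\le k$.

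For $b\notin\mathcal C$, the fibre of $\mathcal L$ over $b$ is closed in $X\times R\times R^n$. Indeed, by (A2) a limit point satisfies $\Phi_\theta=\ell$ and $\nabla_x\Phi_\theta=-\eta\,\partial_u\Phi_\theta$, and $\partial_u\Phi_\theta=0$ would make $\ell$ a critical value.

Split $\mathcal B\setminus\mathcal C$ into sets $A_j$ according to (T2). Let $B_0$ be the closure of

$$\mathcal C\cup\bigcup_j(\bar A_j\setminus A_j).$$

By (T1), $\dim B_0\le k$.

We claim that $b_0(a)\in B_0$ for every $a\in U$. For small $t$, the curve $b(a,t)$ stays in $\mathcal C$ or in a single $A_j$. If $b_0(a)\notin B_0$, it stays in some $A_j$, and $b_0(a)\in A_j$. Then (T2) gives $(b_0(a),a)\in\mathcal L$. This means $a\in E_0$, which is excluded.

Thus $\tau(a,t)=\operatorname{dist}(b(a,t),B_0)\to0$. By Lemma 1(a) we may assume that $\tau$ is $C^1$ and that $\partial\tau/\partial t$ has constant sign. Since $\tau\ge0$, there are two cases.

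If $\tau\equiv0$, then $b$ takes its values in $B_0$.

If $\partial\tau/\partial t>0$, shrink and take $\tau$ as the new variable $t$. Then $b(\cdot,t)$ takes its values in $\{b\in\mathcal B:\operatorname{dist}(b,B_0)=t\}$. Since $\dim\mathcal B\le k+1$, (T1) shows that these sets have dimension at most $k$ for all but finitely many $t$.

In both cases, for small $t$ the image of $b(\cdot,t)$ has dimension at most $k$. By Lemma 1(a) we may take $b$ to be $C^1$ with $\partial b/\partial a$ of constant rank, and this rank is at most $k$. Q.E.D.

Let $\Gamma(W)=\{(v,Wv):v\in R^n\}$. We measure how close a large part of this graph is to $T_a$ by

$$\alpha(W,a)=\min_Z\ \max\{\operatorname{dist}(\zeta,T_a):\ \zeta\in Z,\ |\zeta|=1\}, \tag{9}$$

where $Z$ runs over the subspaces of $\Gamma(W)$ of dimension $n+1-k$. This function is definable.

**LEMMA 3.** For every approximating family there is $a\in U$ such that, as $t\to0$,

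$$\liminf\,\delta\,\sigma_{m-k}(W)>0,\qquad \liminf\,\sigma_{m-k+1}(W)/\gamma(\delta)>0,\qquad \alpha(W,a)\to0. \tag{10}$$

*Proof.* The assertion does not depend on the parametrization of the curves, so we may apply Lemma 2. Write $x-y=\delta e$ with $|e|=1$. Being bounded, $e$ has a limit as $t\to0$. Shrink so that Lemma 1(b) applies to $z$ and $e$, and Lemma 1(c) applies to $\delta$. Fix $a\in U$.

For $h\in R^{n+1}$, let a dot denote the derivative with respect to $a$ in the direction $h$, with $t$ fixed. Uniformly in $h$, as $t\to0$,

$$(\dot x,\dot u,\dot\eta)=(\dot y,\dot D,\dot\xi)+o(|h|),\qquad |\dot e|\le C|h|,\qquad |\dot\delta|\le C|h|/\gamma(\delta). \tag{11}$$

Since we work in a chart of $\mathcal N$, we also have $|(\dot y,\dot D,\dot\xi)|\ge c|h|$, $(\dot y,\dot\xi)\in T_a$ and $\langle\xi,\dot y\rangle=0$. Here and below $c$ and $C$ are positive constants independent of $h$ and $t$.

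Let $N_t$ be the kernel of $\partial b/\partial a$ at $(a,t)$, so that $\dim N_t\ge n+1-k$. By the constant rank theorem, each $h\in N_t$ is tangent to a curve on which $b(\cdot,t)$ is constant. Along that curve $u=w(x)$ and $\eta=\nabla w(x)$ for one function $w$. Hence

$$\dot u=\langle\eta,\dot x\rangle,\qquad \dot\eta=W\dot x\qquad(h\in N_t). \tag{12}$$

The first equation and (11) give $\dot D=\langle\xi,\dot y\rangle+o(|h|)=o(|h|)$. Therefore, for small $t$,

$$|(\dot y,\dot\xi)|\ge c|h|\qquad(h\in N_t). \tag{13}$$

By (11)–(13), the vectors $(\dot x,\dot\eta)$, $h\in N_t$, form a subspace of $\Gamma(W)$ of dimension at least $n+1-k$. Its unit vectors are at distance $o(1)$ from $T_a$. Thus $\alpha\to0$.

The space $V=\{h:\dot y=0\}$ has dimension $m+1$, so $\dim(N_t\cap V)\ge m-k+1$. On $N_t\cap V$, (11)–(13) give

$$|W\dot x|=|\dot\eta|\ge c|h|,\qquad \dot x=\dot\delta\,e+\delta\,\dot e .$$

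In particular, $h\mapsto\dot x$ is injective there. Since $\delta\le1/\gamma(\delta)$ for small $\delta$, we have $|\dot x|\le C|h|/\gamma(\delta)$. Thus $|Wv|\ge c\gamma(\delta)|v|$ on a subspace of dimension $m-k+1$, which is the second assertion.

Finally, impose the further linear condition $\dot\delta=0$. It leaves a subspace of dimension at least $m-k$, on which $|\dot x|\le C\delta|h|$. This gives the first assertion. Q.E.D.

## 3. Influence of $k$ on the conditioning of the penalty function

We first show that the estimates (10) hold along all sequences, outside an exceptional set which does not depend on the objective.

**THEOREM 1.** Assume (A1), (A2) and $1\le k<m$. There is a definable set $E\subset\mathcal N$ with $\dim E\le n$, depending only on $\Phi$ and $S$, with the following property. Let $F\in C^2(X)$ and $(\bar x,F(\bar x),\nabla F(\bar x))\in\mathcal N\setminus E$. Then along every admissible sequence $x_i\ne\bar x$, and there are $c,C>0$ such that for large $i$

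$$\sigma_{m-k}(H_i)\ge c/\delta_i, \tag{14}$$

$$\sigma_{m-k+1}(H_i)\ge c\,\gamma(\delta_i), \tag{15}$$

$$\sigma_{m+k}(H_i)\le C. \tag{16}$$

*Proof.* Let $E_1$ be the set of $a=(y,D,\xi)\in\mathcal N$ for which there is $\varepsilon>0$ with the following property. For every $t\in(0,1)$ some $(b,z)\in\mathcal L^2$ satisfies $|z-a|<t$, $\delta=|x-y|>0$, and at least one of

$$\delta\,\sigma_{m-k}(W)<t,\qquad \sigma_{m-k+1}(W)<t\,\gamma(\delta),\qquad \alpha(W,a)>\varepsilon. \tag{17}$$

This set is definable. If $\dim E_1=n+1$, then by (8) the set $E_1\setminus E_0$ contains an open piece of $\mathcal N$. Definable choice gives $\varepsilon(a)$ and an approximating family satisfying (17) for all $(a,t)$. This contradicts Lemma 3. Hence $E=E_0\cup E_1$ has dimension at most $n$.

Let $a=(\bar x,F(\bar x),\nabla F(\bar x))\notin E$. An admissible sequence gives pairs $(b_i,z_i)\in\mathcal L^2$ with $z_i\to a$. If $x_i=\bar x$, then $z_i=a$ and $a\in E_0$. So $x_i\ne\bar x$.

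Since $a\notin E_1$, the matrices $W_i$ satisfy (14) and (15), and

$$\alpha(W_i,a)\to0. \tag{18}$$

By (7), $H_i+W_i$ is bounded. As $\gamma(\delta_i)\to\infty$, (14) and (15) hold for $H_i$ with a smaller $c$.

It remains to prove (16), and we may assume $m+k\le n$. By (18), every subsequence has a further subsequence along which subspaces $Z_i\subset\Gamma(W_i)$ of dimension $n+1-k$ converge to a subspace $Z\subset T_a$.

By (5), the projection of $T_a$ onto the first component has a kernel of dimension $m$. So this projection is injective on some $Z'\subset Z$ of dimension $n+1-k-m$. Choose $Z_i'\subset Z_i$ converging to $Z'$. Then $|W_iv|\le C|v|$ on the projection of $Z'_i$, which has dimension $n+1-k-m$ for large $i$.

Hence $\sigma_{m+k}(W_i)$ is bounded along the chosen subsequence, and therefore along the whole sequence. Now (7) gives (16). Q.E.D.

For one parameter we can say more. Let $L=F+\langle\lambda,g\rangle$ be the Lagrangean at $\bar x$ and $P$ the orthogonal projection onto $T_{\bar x}S$. The reduced Hessian $H_S$ is the restriction of $P\nabla^2L(\bar x)$ to $T_{\bar x}S$.

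**THEOREM 2.** Under the assumptions of Theorem 1 with $k=1$, $m$ eigenvalues of $H_i$ have modulus at least $c\gamma(\delta_i)$. The other $n-m$ converge to the eigenvalues of $H_S$.

*Proof.* The first assertion is (15). For $k=1$, (18) says that $\Gamma(W_i)\to T_a$. By (5) and (7),

$$\Gamma(H_i)\to\{(v,H_Sv+\nu):\ v\in T_{\bar x}S,\ \nu\perp T_{\bar x}S\}.$$

Let $s\in R$ not be an eigenvalue of $H_S$, and apply the isomorphism $(v,\zeta)\mapsto(\zeta-sv,v)$. The limit becomes the graph of $(H_S-s)^{-1}P$. Being a graph is an open condition. Hence $H_i-s$ is invertible for large $i$, and

$$(H_i-s)^{-1}\to(H_S-s)^{-1}P.$$

The assertion follows from the continuity of eigenvalues. Q.E.D.

Next we express the result through the perturbed objectives

$$F_d(x)=F(x)+d_0+\langle d,x\rangle,\qquad (d_0,d)\in R^{n+1}.$$

**THEOREM 3.** Assume (A1), (A2) and $1\le k<m$, and let $F\in C^2(X)$. For Lebesgue almost all $(d_0,d)$, the conclusions of Theorem 1, and of Theorem 2 if $k=1$, hold at every critical point of $F_d$ on $S$.

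For such $(d_0,d)$, along every admissible sequence for such a point,

$$\operatorname{cond}\nabla^2I_{\theta_i}(x_i)\ge c/\delta_i\quad\text{for large } i, \tag{19}$$

provided that one of the following holds:

(a) $k\le n-m$;

(b) $m<n$, $S=\{g=0\}$ with $g$ as in Section 2, and $\Phi_\theta(u,x)=\Psi_\theta(u,g(x))$.

*Proof.* If $(y,F_d(y),\nabla F_d(y))=(y,D,\xi)$, then

$$d=\xi-\nabla F(y),\qquad d_0=D-F(y)-\langle d,y\rangle.$$

So the exceptional perturbations lie in the image of $E$ under a $C^1$ map into $R^{n+1}$. The set $E$ is a finite union of $C^1$ manifolds of dimension at most $n$, so this image is null.

In case (a), (19) follows from (14) and (16).

In case (b), $\Psi_{\theta_i}$ is $C^2$ near $(F_d(x_i),g(x_i))$, because $g$ is a submersion near the critical point. Stationarity gives $\nabla F_d(x_i)=-g'(x_i)^T\Lambda_i$, where $\Lambda_i=\nabla_g\Psi/\partial_u\Psi$, so the $\Lambda_i$ are bounded. A vector $v\in\ker g'(x_i)$ is also orthogonal to $\nabla F_d(x_i)$. The chain rule therefore gives

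$$H_iv=\Big(\nabla^2F(x_i)+\sum_j\Lambda_{ij}\nabla^2g_j(x_i)\Big)v .$$

Thus $\sigma_n(H_i)$ is bounded, and (14) gives (19). Q.E.D.

The following theorem shows that the counts cannot be improved. A minimum is called nondegenerate if $H_S$ is positive definite.

**THEOREM 4.** Let $\bar x$ be a nondegenerate local minimum of $F$ on $S$, and let $0\le q\le n$. Near $\bar x$ there is a penalty function satisfying (A1) and (A2), with $|q-m|+1$ parameters if $q\ge1$ and with $m$ parameters if $q=0$, which has the following property.

For all small $(d_0,d)$ there is an admissible sequence of strict local minimizers, converging to the perturbed minimum, along which:

- exactly $q$ eigenvalues of $H_i$ tend to infinity, and their ratios are bounded;
- the other eigenvalues have positive limits;
- $\delta_i\sigma_1(H_i)$ is bounded.

Consequently, if $2\le m<n$, the least number of parameters which permits bounded condition numbers along an admissible sequence, for a set of small perturbations of positive measure, is

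$$\min\{m,\ n-m+1\}. \tag{20}$$

Among functions of $F$ and $g$ alone it is $m$.

*Proof.* For $q\le m$ take

$$\Phi=u+\sum_{j\le m-q}\Big(\theta_jg_j+\frac\beta2g_j^2\Big)+\frac\rho2\sum_{j>m-q}g_j^2 .$$

The parameters are the $\theta_j$ and, if $q\ge1$, also $\rho$. Fix $\beta$ so large that

$$\nabla^2L(\bar x)+\beta\sum_{j\le m-q}\nabla g_j(\bar x)\nabla g_j(\bar x)^T$$

is positive definite on the subspace orthogonal to $\nabla g_j(\bar x)$, $j>m-q$. This is possible because $H_S$ is positive definite. Choose $\theta_j=\lambda_j$.

For $q>m$, complete the gradients $\nabla g_j(\bar x)$ to a basis by the gradients of linear forms $\pi_1,\dots,\pi_{n-m}$. Take

$$\Phi=u+\frac\rho2\Big(|g|^2+\sum_{j\le q-m}(\pi_j(x)-\theta_j)^2\Big),$$

and choose $\theta_j=\pi_j(\bar x)$.

In both cases $I=\tilde F+\frac\rho2|\tilde g|^2$, where $\tilde g$ has $q$ components with independent gradients and $\bar x$ is a nondegenerate minimum of $\tilde F$ on $\{\tilde g=0\}$. For $q=0$ take $x_i=\bar x$. For $q\ge1$ apply the implicit function theorem at $1/\rho=0$ to

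$$\nabla\tilde F(x)+\tilde g'(x)^T\mu=0,\qquad \tilde g(x)=\mu/\rho .$$

It gives stationary points $x(\rho)=\bar x+O(1/\rho)$ with $\mu(\rho)$ convergent. Their Hessians are

$$\nabla^2\tilde F+\sum_j\mu_j\nabla^2\tilde g_j+\rho\,\tilde g'^T\tilde g' .$$

As in [17], $q$ eigenvalues are of exact order $\rho$, and the others converge to the eigenvalues of the reduced Hessian of the modified problem, which are positive. Also $\delta\rho$ is bounded.

The nondegenerate minimum and its multiplier depend continuously on $d$. So the same $\beta$ and $\pi_j$ serve for all small perturbations.

The condition numbers are bounded for $q=0$ and for $q=n$. These choices use $m$ and $n-m+1$ parameters respectively, and the first involves only $F$ and $g$. Theorem 3 excludes smaller numbers. Q.E.D.

REMARKS: 1. For a given $k<m$, every integer $q\le n$ with $|q-m|<k$ occurs as the number of unbounded eigenvalues. Generically no other does.

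2. For $k=1,2,\dots,m-1$ and then $k=m$, the least possible number of unbounded eigenvalues is $m,m-1,\dots,2$ and then $0$. The first parameter removes none, and the last removes two.

3. The two numbers in (20) correspond to the method of multipliers and to a search over $n-m$ independent variables with one penalty weight. No combination of the two needs fewer parameters.

We now show that neither assumption can be dropped, and that (4) needs a logarithm in its second line.

**Example.** Let $x=(x',x'')\in R^m\times R^{n-m}$ with $m\ge2$, let $S=\{x'=0\}$, and let $F=\frac12|x|^2$. The minimum of $F_d$ is $\bar x=(0,-d'')$. All three functions below have one parameter.

First take $\Phi_\theta=u+\theta\psi(|x'|)$ and $d'\ne0$. The point $(-\delta d'/|d'|,-d'')$ is stationary when $\delta+\theta\psi'(\delta)=|d'|$. The eigenvalues of its Hessian are

$$1\ \ (n-m\text{ times}),\qquad |d'|/\delta\ \ (m-1\text{ times}),\qquad 1+\theta\psi''(\delta).$$

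- For $\psi(s)=s$, only (A2) fails. The last eigenvalue equals $1$, so (15) fails.
- For $\psi(s)=s/\log(1/s)$ on $|x'|<1$, with $\psi(0)=0$, both (A1) and (A2) hold once $\exp$ is definable. The last eigenvalue is asymptotic to $|d'|/(\delta\log(1/\delta))$. Thus $\gamma(\delta)$ cannot be replaced by $1/\delta$ in general.

Next take $\Phi_\theta=u+\sum_{j\le m}x_j\sin(\omega_j\theta)$, with rationally independent $\omega_j$. This function is analytic but not definable, and its Hessian is the identity. By Kronecker's theorem its minimizers come arbitrarily close to $\bar x$ whenever $d'\in[-1,1]^m$. So without (A1) one parameter can do the work of $m$.

## 4. Influence of $p$ and $r$ on the conditioning of Morrison's method

Let $r>1$ and let $G$ be definable and $C^1$. It may depend definably on $r$. Then (1) satisfies (A1) and (A2), in a structure containing the powers used. Its stationary points are regular when $F>M$ and $G$ is $C^2$ near them.

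If only $M$ varies and $m\ge2$, Theorem 2 applies for almost all perturbations. No choice of $p$, $r$ or $G$ then changes the number of unbounded eigenvalues or the limits of the others.

If $p$, $r$ and $M$ all vary, by any rule, then $k=3$. For $4\le m\le n-3$ and almost all perturbations, (19) still holds.

For the most natural $G$, a direct computation shows what $p$ and $r$ do change.

**THEOREM 5.** Let $F$ and $g$ be $C^2$, and let $G=|g|^r$ with the Euclidean norm. Let $p>0$, $r>1$ and $M<\inf\{F(x):g(x)=0\}$. Let $x$ be a stationary point of (1) at which $\nabla F\ne0$ and $g'$ has rank $m$. Then $x$ is regular and

$$H=\nabla^2F+\sum_j\Lambda_j\nabla^2g_j+\frac{|\Lambda|}{|g|}\,g'^T\big[\mathrm{Id}+(\chi-1)ee^T\big]g' ,$$

where $\nabla F+g'^T\Lambda=0$, $e=\Lambda/|\Lambda|$ and

$$\chi=(r-1)\Big(1+\big(p|\Lambda|^r\big)^{1/(r-1)}\Big).$$

*Proof.* Put $s=F(x)-M$. If $s\le0$, stationarity and the rank condition give $g(x)=0$, contrary to the choice of $M$. So $s>0$. If $g(x)=0$, stationarity gives $\nabla F(x)=0$, which is excluded. Hence $x$ is regular.

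Stationarity now reads $\nabla F+g'^T\Lambda=0$ with $\Lambda=|g|^{r-2}g/(ps^{r-1})$. Dividing the Hessian of (1) by $prs^{r-1}$ gives

$$H=\nabla^2F+\sum_j\Lambda_j\nabla^2g_j+\frac{|\Lambda|}{|g|}\,g'^T\big[\mathrm{Id}+(r-2)ee^T\big]g'+\frac{r-1}{s}\nabla F\,\nabla F^T .$$

It remains to substitute $\nabla F=-|\Lambda|\,g'^Te$ and $|g|/s=(p|\Lambda|)^{1/(r-1)}$. Q.E.D.

At a given point, then, $p$ and $r$ act on $H$ only through a term of rank one. Decreasing $p$, which by [9] improves the lower bounds, also decreases $\chi$. It leaves the factor $|\Lambda|/|g|$ in the other $m-1$ constraint directions unchanged.
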